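# Generalized Jacobians and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a Lipschitz function with values in a Banach space $Y$. A generalized Jacobian of $G$ should consist of linear mappings $A$ into $Y$ such that $\lambda A$ is a Clarke subgradient of $\lambda G$ for every $\lambda\in Y^*$. It is shown that every Lipschitz curve in $Y$ has such a mapping at one point, at least, if and only if $Y$ has the Radon–Nikodým property. Thus every space without this property contains a Lipschitz curve whose generalized Jacobian is empty everywhere. When $\lambda$ is restricted to the dual of a pointed closed convex cone, the subdifferentials can always be represented by a Jacobian exactly when each element of $Y^{**}$ agrees on the dual cone with an element of $Y$. For a normal cone, this means that $Y$ is reflexive. Consequences are obtained for invex and cone-convex functions.

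**Classification:** 49J52, 46B22, 90C26, 90C48.

**Key Words:** Generalized Jacobian, Clarke subdifferential, Lipschitz, Radon–Nikodým property, reflexivity, cone constraint, invex, subgradient.

## 1. Introduction

Let $G$ be a locally Lipschitz constraint function with values in a Banach space $Y$. Lagrangian conditions at a point $p$ involve the Clarke subdifferential $\partial(\lambda G)(p)$, where $\lambda$ is a multiplier. In finite dimensions this set equals $\lambda\,\partial^\#G(p)$, where $\partial^\#G(p)$ is the generalized Jacobian of Clarke (1983), a set of linear mappings independent of $\lambda$. Craven (2005) used such mappings to define invexity in abstract spaces. He asked when this formula persists in infinite dimensions, and when a generalized Jacobian is available at all.

The earlier answers are sufficient conditions. Thibault (1982) constructed a Jacobian for separable spaces, with $Y$ reflexive. Páles and Zeidan (2007) allowed any domain, and any dual space $Y$ with the Radon–Nikodým property (RNP), using weak\* limits. For reflexive $Y$, their Jacobian satisfies the formula for all $\lambda\in Y^*$. For general $Y$ there are substitutes: the fans of Ioffe (1981), the co-Jacobian of Páles and Zeidan (2010), and pseudo-Jacobians (see Jaramillo, Lajara and Madiedo, 2019).

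Necessary and sufficient conditions are obtained here. For Lipschitz curves $\mathbf R\to Y$, with all $\lambda\in Y^*$ admitted, they give the following classification.

| The space $Y$ | Sets on which the Jacobian of some curve is empty |
|---|---|
| reflexive | only the empty set |
| RNP, but not reflexive | exactly the Lebesgue null sets |
| without RNP | all sets, including $\mathbf R$ |

The last line is the main result (Theorem 2). Examples in particular spaces are easy, such as $t\mapsto 1_{[0,t]}$ in $L^1$. For an arbitrary space without RNP, the classical construction gives a nowhere differentiable curve, by making the difference quotients oscillate. But oscillation does not by itself empty a Jacobian, which is formed from convex hulls.

The proof uses two curves. The first, built from slices of a nondentable set, has no Jacobian outside a countable set of joints. The second deals with the joints, and is almost invisible to the functionals that control the first.

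Theorem 3 determines when Craven's formula holds for the multipliers of a given pointed cone. Section 6 treats invex and cone-convex functions. The existence of multipliers is a separate question, not considered here.

## 2. Formulation

Consider the problem

$$\text{MIN } F(x)\quad\text{subject to}\quad -G(x)\in S, \tag{P}$$

where $X$ and $Y$ are real Banach spaces, $F:X\to\mathbf R$ and $G:X\to Y$ are locally Lipschitz, and $S\subset Y$ is a closed convex cone. Multipliers lie in the dual cone $S^+=\{\lambda\in Y^*:\lambda(S)\subset\mathbf R_+\}$.

The cone $S$ is *pointed* if $S\cap(-S)=\{0\}$; then $S^+$ separates the points of $Y$. It is *normal* if $S^+-S^+=Y^*$. The cone $\{0\}$, which describes an equality constraint, is normal. So are the positive cones of $C[0,1]$ and $L^\infty$.

For a real locally Lipschitz function $\varphi$, write

$$\varphi^\circ(p;h)=\limsup_{x\to p,\ t\downarrow0}\frac{\varphi(x+th)-\varphi(x)}{t},\qquad \partial\varphi(p)=\{\xi\in X^*:\xi\le\varphi^\circ(p;\cdot)\}.$$

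A set $\partial^\#G(p)\subset L(X,Y)$ is sought, such that

$$(\forall\lambda\in S^+)\qquad \lambda\,\partial^\#G(p)=\partial(\lambda G)(p). \tag{J}$$

Any such set is contained in

$$J_SG(p):=\{A\in L(X,Y):\ \lambda A\in\partial(\lambda G)(p)\ \text{ for all }\lambda\in S^+\}.$$

Hence (J) holds for some set exactly when it holds for $J_SG(p)$. In that case, call $G$ *$S$-exact* at $p$.

When $S=\{0\}$, write $JG(p)$, and call this set the *Jacobian*. It contains the Gâteaux derivative $G'(p)$, if that exists. It also contains all weak operator limits of derivatives at points tending to $p$, and their closed convex hull. So if $JG(p)$ is empty, every construction of Clarke's kind fails at $p$.

A *curve* will mean a Lipschitz function $g:\mathbf R\to Y$, and its *chords* are the vectors $[g(t)-g(s)]/(t-s)$, $s\neq t$. A statement about *chords near $p$* refers to all $s,t$ in some neighbourhood of $p$. Identify $L(\mathbf R,Y)$ with $Y$. By the separation theorem,

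$$Jg(p)=\bigcap_{\delta>0}\text{cl co}\,\Big\{\frac{g(t)-g(s)}{t-s}:\ p-\delta<s<t<p+\delta\Big\}. \tag{1}$$

A *slice* of a nonempty bounded set $K$ is a set $\{x\in K:\nu x>\sup_K\nu-t\}$, with $\nu\in Y^*$ and $t>0$. A closed bounded convex set is an *RN set* if each of its nonempty closed convex subsets has slices of arbitrarily small diameter. The space $Y$ has the RNP if its unit ball $B_Y$ is an RN set.

The following classical results are required; see Benyamini and Lindenstrauss (2000), Chapters 5 and 6.

**Theorem 1**

- (i) A closed bounded convex set which is not an RN set contains a nonempty separable closed convex set whose slices have diameters bounded away from $0$.
- (ii) Weakly compact convex sets are RN sets.
- (iii) A curve whose chords lie in an RN set is differentiable almost everywhere.
- (iv) If $X$ is separable and $Y$ has the RNP, then each locally Lipschitz $G:X\to Y$ is Gâteaux differentiable on a dense set.

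There is no obstruction if values in $Y^{**}$ are allowed. Define $J^{**}G(p)$ like $JG(p)$, but with $A\in L(X,Y^{**})$ and $(\lambda A)h:=\langle Ah,\lambda\rangle$. The next result is in substance known, from the co-Jacobian of Páles and Zeidan (2010). A short proof is included, using truncation and smoothing as in Craven (1986, 2005).

**Proposition 1** For every $\lambda\in Y^*$, $\ \lambda J^{**}G(p)=\partial(\lambda G)(p)$.

**Proof** Let $\kappa$ be a Lipschitz constant near $p$. The set $J^{**}G(p)$ is convex, bounded by $\kappa$, and compact for pointwise weak\* convergence. So $\lambda J^{**}G(p)$ is a weak\* compact convex subset of $\partial(\lambda G)(p)$. Given $\lambda_0\in Y^*$ and $h_0\in X$, it therefore suffices to find $A\in J^{**}G(p)$ with $\lambda_0Ah_0\ge(\lambda_0G)^\circ(p;h_0)$.

Let $i=(L,\varepsilon)$, where $L\ni h_0$ is a finite-dimensional subspace of $X$ and $\varepsilon>0$ is small. Choose $x_i$ within $\varepsilon$ of $p$, and $t_i\in(0,\varepsilon)$, with

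$$\lambda_0[G(x_i+t_ih_0)-G(x_i)]/t_i>(\lambda_0G)^\circ(p;h_0)-\varepsilon .$$

On $x_i+L$, convolve $G$ with a smooth probability density supported in the ball of radius $\varepsilon t_i$ in $L$. Call the result $G_i$, and put

$$A_i=\int_0^1G_i'(x_i+st_ih_0)\,ds\in L(L,Y).$$

Then $\|A_i\|\le\kappa$, and $A_ih_0$ is within $2\kappa\varepsilon$ of $[G(x_i+t_ih_0)-G(x_i)]/t_i$.

Let $L$ increase and $\varepsilon\downarrow0$. Each $A_ih$ is a limit of averages of difference quotients of $G$ in direction $h$, based near $p$. Hence $\limsup_i\lambda A_ih\le(\lambda G)^\circ(p;h)$ for all $\lambda$ and $h$. A pointwise weak\* cluster point of $(A_i)$ is the required $A$. ∎

## 3. Curves built from slices

In Lemmas 1 to 3, $K\subset Y$ is a nonempty closed bounded convex set of diameter $d$. Every slice of $K$ is assumed to have diameter at least $\delta>0$, and $0<r<\delta/2$.

Lemmas 1 and 2 adapt the slice arguments of Bourgain (1979). See also Schachermayer, Sersouri and Werner (1989), where extreme points in $Y^{**}$ are kept at a positive distance from $Y$.

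**Lemma 1** Let $E\subset Y^{**}$ be a finite-dimensional subspace. Each slice of $K$ contains a slice on which $\lambda>r$, for some unit vector $\lambda\in Y^*$ annihilating $E$.

**Proof** Let $\tilde K$ be the weak\* closure of $K$ in $Y^{**}$, and let $D$ be its set of extreme points, with the weak\* topology. Each slice of $\tilde K$, defined by an element of $Y^*$, meets $D$, and intersects $K$ in a slice of $K$. By Choquet's lemma, the slices containing a point $e\in D$ form a neighbourhood base at $e$ in $\tilde K$.

First, each nonempty open $V\subset D$ has norm diameter at least $\delta$. To see this, choose a slice $\{\nu>\sigma-t\}$, with $\sigma=\sup_K\nu$, whose intersection with $D$ lies in $V$. Let $C$ be the weak\* closed convex hull of $V$, which has the same diameter as $V$. By the Krein–Milman theorem,

$$\tilde K=\text{co}\,\big(C\cup\{x\in\tilde K:\nu x\le\sigma-t\}\big).$$

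Let $0<\gamma<1$. In this representation, a point $x\in K$ with $\nu x>\sigma-\gamma t$ gives weight less than $\gamma$ to the second set, so it is within $\gamma d$ of $C$. Hence $\delta\le\operatorname{diam}V+2\gamma d$. Let $\gamma\downarrow0$.

Now take $r<r'<\delta/2$. The set $\{e\in D:\operatorname{dist}(e,E)\le r\}$ is covered by finitely many closed balls of radius $r'$. Each ball is weak\* closed, and its intersection with $D$ has empty interior in $D$. So their union is nowhere dense in $D$.

The given slice, extended to $\tilde K$, therefore contains some $e\in D$ with $\operatorname{dist}(e,E)>r$. Since $E$ is weak\* closed, $Y^{**}/E$ is the dual of the annihilator of $E$ in $Y^*$. Thus $\langle e,\lambda\rangle>r$ for some unit vector $\lambda$ annihilating $E$. Choquet's lemma gives a slice containing $e$, inside both the given slice and $\{\lambda>r\}$. ∎

Call a point $x$ of a slice $\Sigma$ of $K$ *$\varepsilon$-deep* if $\operatorname{dist}(x,\text{co}\,M)<\varepsilon$ for every set $M\subset K$ which meets all the slices of $K$ contained in $\Sigma$.

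**Lemma 2** Each slice of $K$ has an $\varepsilon$-deep point, for each $\varepsilon>0$.

**Proof** Let $\Sigma=\{x\in K:\nu x>\sigma-t\}$, with $\sigma=\sup_K\nu$. Choose $0<\gamma<\min(1,\varepsilon/d)$, and $x\in K$ with $\nu x>\sigma-\gamma t$.

If $M$ meets all slices contained in $\Sigma$, then $K=\text{cl co}\,(M\cup(K\setminus\Sigma))$. Otherwise separation would give a slice missing both sets. As in Lemma 1, convex combinations close to $x$ give weight less than $\gamma$ to $K\setminus\Sigma$. Hence $\operatorname{dist}(x,\text{co}\,M)\le\gamma d<\varepsilon$. ∎

**Lemma 3** Let $\Sigma_0$ be a slice of $K$, and let $E_1,E_2,\dots$ be finite-dimensional subspaces of $Y^{**}$. Then there exist

- a curve $g$ with all its chords in $\text{cl}\,\Sigma_0$,
- a countable set $N\subset\mathbf R$, and
- finite sets $\Lambda_n\subset Y^*$ of unit vectors annihilating $E_n$,

such that, for each $p\notin N$ and each $n$, some $\lambda\in\Lambda_n$ is at least $r$ on all chords of $g$ near $p$.

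**Proof** Successively finer finite partitions $\mathcal P_n$ of $[0,1]$ will be constructed, into intervals of length at most $2^{-n}$. Each $I\in\mathcal P_n$ will carry a slice $\Sigma_I$, and a $2^{-n}$-deep point $x_I$ of that slice. Begin with the single interval $[0,1]$ and the slice $\Sigma_0$.

Let $I\in\mathcal P_n$. Call a slice *good* if it lies in $\Sigma_I$, and some unit functional annihilating $E_{n+1}$ exceeds $r$ on it. Let $M$ be the set of all $2^{-n-1}$-deep points of good slices. By Lemmas 1 and 2, $M$ meets every slice contained in $\Sigma_I$. Hence

$$\Big\|x_I-\sum_ia_ix_i\Big\|<2^{-n}$$

for some finite convex combination of points $x_i\in M$. By repeating terms, arrange that $0<a_i\le\frac12$.

Divide $I$ into intervals of lengths $a_i|I|$. Attach to the $i$th interval the point $x_i$, its good slice, and the corresponding functional. Doing this for each $I$ defines $\mathcal P_{n+1}$. Let $\Lambda_{n+1}$ be the set of functionals used.

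Let $f_n=x_I$ on each $I\in\mathcal P_n$, extended with period $1$, and let $g_n(t)=\int_0^tf_n$. For $t\in[0,1]$,

$$\|g_{n+1}(t)-g_n(t)\|\le2^{-n}+2^{-n}d.$$

Here the first term comes from the complete intervals of $\mathcal P_n$ in $[0,t]$, and the second from the remaining piece. Since $g_n(t+1)=g_n(t)+g_n(1)$, the $g_n$ converge on $\mathbf R$ to a curve $g$, whose chords lie in $\text{cl}\,\Sigma_0$.

If $I\in\mathcal P_n$ and $m\ge n$, then $f_m$ takes values in the convex set $\Sigma_I$ on $I$. So the chords of $g$ within $I$, or within an integer translate of $I$, lie in $\text{cl}\,\Sigma_I$. Let $N$ consist of all the partition points and their integer translates. ∎

At a point of $N$, chords from two different slices are averaged, and they may cancel. A second curve will handle these points. It uses the familiar device for producing nondifferentiability on a prescribed null set.

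**Lemma 4** Let $N\subset\mathbf R$ be a null set, and let $w_0,w_1,\dots$ be a bounded sequence in $Y$. There is a curve $h$, with $h(0)=0$ and all chords in $\text{cl co}\,\{w_k:k\ge0\}$, such that for each $p\in N$ and each $n$ the chords near $p$ lie in $\text{cl co}\,\{w_k:k\ge n\}$.

**Proof** Choose open sets $\mathbf R=U_0\supset U_1\supset\cdots\supset N$, with measures tending to $0$. Then $k(s):=\sup\{k:s\in U_k\}$ is finite almost everywhere. Put $h(t)=\int_0^tw_{k(s)}\,ds$. On the neighbourhood $U_n$ of $p$, one has $k(s)\ge n$. ∎

## 4. Characterizing the Radon–Nikodým property

**Theorem 2**

(i) A nonempty closed bounded convex set $C\subset Y$ is an RN set if and only if every curve $G$ with chords in $C$ has $JG(p)\ne\emptyset$ for at least one $p$.

(ii) If $Y$ fails the RNP, there is a curve $G:\mathbf R\to Y$, with Lipschitz constant at most $1$, such that

$$(\forall p\in\mathbf R)(\forall y\in Y)(\exists\lambda\in Y^*,\ \|\lambda\|=1)\qquad \min\partial(\lambda G)(p)\ge\lambda y+\tfrac1{12}. \tag{2}$$

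In particular, $JG(p)=\emptyset$ for every $p$.

**Proof** If $C$ is an RN set, Theorem 1(iii) supplies a derivative. For the converse, and for (ii), take a separable set $K$ as in Theorem 1(i), inside $C$ or $B_Y$ respectively. Let $\delta>0$ be the infimum of the diameters of its slices, and let $0<r<\delta/2$.

Let $Y_0$ be the closed span of $K$. Choose finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ with union dense in $Y_0$. The construction takes place in $Y_0$, and uses the following data, to be specified at the end:

- a slice $\Sigma_0$ of $K$, on which $\|x\|\le L$;
- a closed bounded convex set $W\subset Y_0$;
- a point $z$ in the weak\* closure of $W$ in $Y_0^{**}$, with $\operatorname{dist}(z,Y_0)>\rho>0$;
- positive numbers $s$ and $\varepsilon$.

*The first curve.* Apply Lemma 3 with $E_n=F_n+\mathbf Rz$, obtaining $g$, $N$ and $\Lambda_n$. List the elements of $\Lambda_1,\Lambda_2,\dots$, in that order, as one sequence $(\lambda_i)$. Each $F_m$ is annihilated by all but finitely many $\lambda_i$. Therefore $\Theta y:=(\lambda_iy)_i$ defines a bounded linear mapping $\Theta:Y_0\to c_0$.

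*The second curve.* Since $\operatorname{dist}(z,F_n)>\rho$, there are unit vectors $\mu_n\in Y_0^*$, annihilating $F_n$, with $\langle z,\mu_n\rangle>\rho$.

Take a net in $W$ converging weak\* to $z$. Its image under $\Theta$ is bounded, and tends to $0$ in each coordinate, because $\langle z,\lambda_i\rangle=0$. So the image tends weakly to $0$ in $c_0$. For each $k\ge0$, the net is eventually in the convex set

$$W_k=\{w\in W:\ \mu_nw>\rho\ \text{ for }1\le n\le k\}.$$

Thus $0$ is in the weak closure of $\Theta(W_k)$, hence in its norm closure. Choose $w_k\in W_k$ with $\|\Theta w_k\|\le\varepsilon$. Let $h$ be the curve of Lemma 4 for $N$ and $(w_k)$.

*Their sum.* Put $H=sg+h$, and fix $p$ and $n$.

If $p\notin N$, some $\lambda\in\Lambda_n$ is at least $r$ on the chords of $g$ near $p$. Also $|\lambda|\le\varepsilon$ on all chords of $h$.

If $p\in N$, then $\mu_n\ge\rho$ on the chords of $h$ near $p$. Also $|\mu_n|\le L$ on all chords of $g$.

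In either case, extending the functional to $Y$ gives a unit vector $\lambda\in Y^*$ with

$$\lambda(F_n)=\{0\},\qquad \min\partial(\lambda H)(p)\ge\theta:=\min(sr-\varepsilon,\ \rho-sL). \tag{3}$$

*Data for (i).* Take any slice $\Sigma_0$, and $W=K$. By Theorem 1(ii), $K$ is not weakly compact, so suitable $z$ and $\rho$ exist. Choose $s<\rho/L$ and then $\varepsilon<sr$, so that $\theta>0$.

Suppose that $y\in JH(p)$. Then $y\in Y_0$ by (1), so $\operatorname{dist}(y,F_n)<\theta$ for some $n$. The functional in (3) then has $\lambda y<\theta$, contradicting $\lambda y\in\partial(\lambda H)(p)$. Hence $G=H/(1+s)$ has empty Jacobian everywhere. Its chords lie in $K\subset C$.

*Data for (ii).* Before defining $Y_0$, rescale and translate $K$ so that $\delta=0.95$, and so that $0$ belongs to a slice $\Sigma_0$ of diameter less than $1$. Take

$$L=s=1,\qquad r=0.45,\qquad\varepsilon=0.01,\qquad W=1.5\,B_{Y_0},\qquad\rho=1.45.$$

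The space $Y_0$ is not reflexive, so Riesz's lemma and Goldstine's theorem supply $z$. Then $\theta=0.44$, and $H$ has Lipschitz constant at most $2.5$.

Let $p\in\mathbf R$ and $y\in Y$. If $\operatorname{dist}(y,Y_0)<0.22$, use (3) with $n$ so large that $\operatorname{dist}(y,F_n)<0.22$. Otherwise, choose a unit vector $\lambda$ annihilating $Y_0$, with $\lambda y\le-0.22$. In both cases,

$$\min\partial(\lambda H)(p)\ge\lambda y+0.22.$$

Since $0.22/2.5>1/12$, the curve $G=H/2.5$ satisfies (2). ∎

The Jacobian might instead be approximated from outside. A *pseudo-Jacobian* of a curve $g$ at $p$ is a nonempty set $\mathcal A\subset Y$ such that, for all $\lambda\in Y^*$ and $v=\pm1$,

$$\limsup_{t\downarrow0}\lambda[g(p+tv)-g(p)]/t\le\sup_{a\in\mathcal A}v\,\lambda a .$$

A large ball always serves. But weakly compact pseudo-Jacobians meet the same obstruction.

**Corollary 1** The following are equivalent.

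- (a) $Y$ has the RNP.
- (b) For each separable $X$ and each locally Lipschitz $G:X\to Y$, the set $JG(p)$ is nonempty for a dense set of $p$.
- (c) Each curve in $Y$ has a nonempty Jacobian at some point.
- (d) Each curve in $Y$ has a weakly compact pseudo-Jacobian at some point.

If these fail, then on every Banach space $X\ne\{0\}$ there is a Lipschitz function into $Y$ whose Jacobian is empty everywhere.

**Proof** Theorem 1 shows that (a) implies (b) and (d). Clearly (b) implies (c), and Theorem 2 shows that (c) implies (a).

Let $\mathcal A$ be a weakly compact pseudo-Jacobian of $g$ at $p$. Let $z\in Y^{**}$ be a weak\* cluster point of $[g(p+t)-g(p)]/t$ as $t\downarrow0$. Then $z\in J^{**}g(p)$, and $\langle z,\lambda\rangle\le\sup\lambda\mathcal A$ for all $\lambda$. By Krein's theorem, $\text{cl co}\,\mathcal A$ is weakly compact, so it contains $z$. Thus $z\in Jg(p)$, and (d) implies (c).

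Finally, let $g$ have empty Jacobian everywhere, and choose $\xi\in X^*$ and $h\in X$ with $\xi h=1$. If $A\in J(g\circ\xi)(p)$, then $Ah\in Jg(\xi p)$, which is impossible. ∎

**Remark** Inequality (2) shows that $J^{**}G(p)$ stays at distance at least $1/12$ from $Y$, for all $p$. It also shows that the Jacobian remains empty everywhere when any $C^1$ function, and any curve with Lipschitz constant below $1/12$, are added to $G$. The constant has not been optimized.

## 5. Characterizing exactness

In problem (P), only the multipliers in $S^+$ matter. The next theorem determines when (J) is available for them.

**Theorem 3** Let $S\subset Y$ be a pointed closed convex cone. The following are equivalent.

- (a) Every locally Lipschitz function from a Banach space into $Y$ is $S$-exact at every point.
- (b) Every curve $g$ in $Y$ has $J_Sg(p)\ne\emptyset$ at every point.
- (c) Every Lipschitz function $G$ from a Banach space into $Y$ has $J_SG(p)\neq\emptyset$ at some point.
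- (d) For each $z\in Y^{**}$ there is $y\in Y$ with $\lambda y=\langle z,\lambda\rangle$ for all $\lambda\in S^+$.

If these fail, then for each null set $N\subset\mathbf R$ some curve $h$ has $J_Sh(p)=\emptyset$ for all $p\in N$.

If $S$ is normal, the conditions are also equivalent to reflexivity of $Y$, and to:

- (e) Every curve in $Y$ is $S$-exact at some point.

**Proof** Clearly (a) implies (b), (c) and (e).

Assume (d). Since $S^+$ separates points, $Y^{**}$ is the direct sum of the closed subspaces $Y$ and $(S^+)^\perp$. Let $\Pi$ be the resulting bounded projection onto $Y$. Then $\lambda\Pi A=\lambda A$ for $\lambda\in S^+$. By Proposition 1, the set $\Pi J^{**}G(p)$ satisfies (J). So (a) holds.

Now assume that (d) fails. A bounded sequence $(w_k)$ will be found, such that no $y\in Y$ satisfies

$$(\forall\lambda\in S^+)\qquad\liminf_k\lambda w_k\le\lambda y\le\limsup_k\lambda w_k. \tag{4}$$

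Let $B=\{\lambda\in S^+:\|\lambda\|\le1\}$, with the weak\* topology, and let $T:Y\to C(B)$ be the evaluation mapping.

*Case 1: $T(B_Y)$ is not relatively weakly compact.* By the double limit criterion of Grothendieck (1952), there are $w_k\in B_Y$ and $b_j\in B$ for which the iterated limits

$$\alpha=\lim_j\lim_kb_jw_k,\qquad\beta=\lim_k\lim_jb_jw_k$$

exist and differ. Let $b$ be a weak\* cluster point of $(b_j)$; then $bw_k\to\beta$. Condition (4) would give $b_jy\to\alpha$ and $by=\beta$. This is impossible, since $by$ is a cluster value of $(b_jy)$.

*Case 2: $T(B_Y)$ is relatively weakly compact.* Take $z$, with $\|z\|\le1$, for which (d) fails. By Goldstine's theorem, $z|_B$ is in the pointwise closure of $T(B_Y)$. By weak compactness it is in the weak closure, hence in the norm closure. Choose $w_k\in B_Y$ with $Tw_k\to z|_B$. Then (4) would make $y$ agree with $z$ on $S^+$.

Apply Lemma 4 to $(w_k)$ and a null set $N$. For $p\in N$, any $y\in J_Sh(p)$ would satisfy (4). So $J_Sh(p)=\emptyset$ on $N$, and (b) fails.

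To contradict (c), take $N=\{0\}$ and $X=\ell^1(\Gamma)$, with $\Gamma$ uncountable. The function $G(x)=\sum_\gamma h(x_\gamma)$ is Lipschitz. Each $p\in X$ has a zero coordinate $p_\gamma$, and the corresponding unit vector $e_\gamma$ satisfies

$$(\lambda G)^\circ(p;\pm e_\gamma)=(\lambda h)^\circ(0;\pm1).$$

So $A\in J_SG(p)$ would give $Ae_\gamma\in J_Sh(0)$. Hence (c) fails.

Suppose next that $S$ is normal. Then (d) states that $Y$ is reflexive. It remains to disprove (e) when $Y$ is not reflexive. By Baire's theorem, $B-B$ contains a ball about $0$. So $T$ is an isomorphic embedding, and Case 1 applies.

It may be assumed that $b\ne0$. Otherwise add a fixed nonzero element of $S^+$ to $b$ and to all $b_j$, and pass to a subsequence of $(w_k)$; this leaves $\beta-\alpha$ unchanged. Choose $y_0$ with $by_0=\alpha$, and replace $w_k$ by $w_k-y_0$. Write $\ell(\lambda)=\lim_k\lambda w_k$, when this exists. Then $\ell(b)\ne0$, while $\ell(b_j)\to0$ along a subnet for which $b_j\to b$.

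Enumerate the open intervals with rational endpoints as $I_1,I_2,\dots$. Choose, inductively, compact nowhere dense sets $C_k^+,C_k^-\subset I_k$ of positive measure, all mutually disjoint. Let $f=\pm w_k$ on $C_k^\pm$ and $f=0$ elsewhere, and put $g(t)=\int_0^tf$.

Each neighbourhood of a point $p$ contains infinitely many $I_k$. On the other hand, any finitely many of the sets $C_k^\pm$ which do not contain $p$ are missed by some neighbourhood of $p$. Hence, whenever $\ell(\lambda)$ exists,

$$\text{co}\,\{\pm\ell(\lambda)\}\subset\partial(\lambda g)(p)\subset\text{co}\,\{\pm\ell(\lambda),\ \lambda f(p)\}.$$

Let $y\in J_Sg(p)$. Apply the second inclusion to $b_j$, and pass to the limit along the subnet. This gives $by\in\text{co}\,\{0,bf(p)\}$. So $bJ_Sg(p)$ does not contain numbers of both signs. But $\partial(bg)(p)$ contains $\pm\ell(b)$. Thus $g$ is $S$-exact at no point. ∎

**Remarks** The table in Section 1 follows from Theorem 3 with $S=\{0\}$, together with Theorems 1(iii) and 2.

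Normality cannot be omitted from the statement about reflexivity. In $Y=\ell^1$, the cone $S=\{y:|y_n|\le y_0\text{ for }n\ge1\}$ is pointed and has interior. Its dual cone $\{\lambda:\sum_{n\ge1}|\lambda_n|\le\lambda_0\}$ lies in the predual $c_0$, so (d) holds.

More generally, if $Y=V^*$ and only multipliers in $V$ are admitted, then restricting the values of $J^{**}G(p)$ to $V$ gives a Jacobian for those multipliers, with no RNP assumption. This is consistent with Theorem 2, which admits all of $Y^*$.

## 6. Invexity and convexity

Craven (2005) describes invexity of $G$ at $p$ both by scalar inequalities and by a Jacobian. Consider the following two versions:

$$(\forall x)(\exists\eta)(\forall\lambda\in S^+)\qquad\lambda G(x)-\lambda G(p)\ge(\lambda G)^\circ(p;\eta), \tag{IxS}$$

$$(\forall x)(\exists\eta)(\exists A\in J_SG(p))\qquad G(x)-G(p)-A\eta\in S. \tag{IxJ}$$

By Proposition 1, (IxS) can always be expressed using mappings into $Y^{**}$. Mappings into $Y$ require more.

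**Theorem 4** Let $S$ be a pointed closed convex cone with interior. Then (IxS) implies (IxJ), for all locally Lipschitz functions into $Y$ and all points, if and only if condition (d) of Theorem 3 holds. If $Y$ fails the RNP, some curve satisfies (IxS) at every point, although its Jacobian $JG(p)$ is empty everywhere.

**Proof** Under (d), choose any $A\in J_SG(p)$. Since $\lambda A\eta\le(\lambda G)^\circ(p;\eta)$ for $\lambda\in S^+$, condition (IxS) gives (IxJ).

Next, let $g$ be any curve, with Lipschitz constant $\kappa$. Choose $e$ with $e+2\kappa B_Y\subset S$, and put $G(t)=g(t)+te$. For $\lambda\in S^+$, all chords of $\lambda G$ lie in $[\frac12\lambda e,\frac32\lambda e]$. So (IxS) holds at every $p$, with $\eta=(x-p)/3$ for $x\ge p$, and $\eta=3(x-p)$ for $x<p$.

Also $J_SG(p)=J_Sg(p)+e$ and $JG(p)=Jg(p)+e$. The two remaining assertions follow on taking $g$ from Theorem 3 and Theorem 2 respectively. ∎

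Even convexity does not remove the role of the RNP. A function $G:[0,1]\to Y$ is *$S$-convex* if $\lambda G$ is convex for every $\lambda\in S^+$. A *subgradient* at $p\in(0,1)$ is a vector $y\in Y$ with

$$G(t)-G(p)-(t-p)y\in S\qquad(0\le t\le1).$$

The subgradients form the set $J_SG(p)$. Conditions on the cone which ensure their existence are given by Zowe (1974) and Borwein (1982). When the cone is allowed to vary, the condition is one on the space.

**Theorem 5** The space $Y$ has the RNP if and only if, for every pointed closed convex cone $S\subset Y$ with interior, every Lipschitz $S$-convex function $[0,1]\to Y$ has a subgradient almost everywhere.

**Proof** Under the RNP, the derivative exists almost everywhere and is a subgradient.

Suppose that $Y$ fails the RNP. Choose $e\in Y$ and $b\in Y^*$ with $be=1$. The hyperplane $\ker b$ also fails the RNP. So there is a nowhere differentiable curve $g$, with Lipschitz constant at most $1$, in a separable closed subspace $Y_0\subset\ker b$.

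Choose a bounded sequence $\lambda_j\in Y^*$ with $\lambda_je=0$, and with $\|y\|=\sup_j\lambda_jy$ on $Y_0$. Let $P_n$ be a finite-rank projection of $Y_0$, with kernel $Y_0\cap\ker\lambda_1\cap\dots\cap\ker\lambda_n$.

A stopping argument, like those used for martingales, will make the scalarizations by the $\lambda_j$ smooth. Put

$$f_n(t)=[g(t+\delta_n)-g(t)]/\delta_n,\qquad d_n=f_{n+1}-f_n .$$

Since $P_ng$ is differentiable almost everywhere, $\delta_n\downarrow0$ can be chosen so that $\int_0^1\|P_nd_n\|\le8^{-n}$. Define Lipschitz functions on $[0,1]$ by $\varphi_0=1$ and

$$\varphi_n=\varphi_{n-1}\max(0,\ 1-2^n\|P_nd_n\|).$$

They decrease to a function $\varphi$, with $\int_0^1(1-\varphi)\le\sum_{n\ge1}4^{-n}=\frac13$. So $D=\{\varphi>0\}$ has positive measure. Also $\varphi_n\|P_nd_n\|\le2^{-n}$. Let

$$u_m=f_1+\sum_{n=1}^m\varphi_n(d_n-P_nd_n)=\sum_{n=1}^m(\varphi_{n-1}-\varphi_n)f_n+\varphi_mf_{m+1}-\sum_{n=1}^m\varphi_nP_nd_n .$$

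The second expression shows that $\|u_m\|\le2$, and that $u_m-\varphi f_{m+1}$ converges pointwise and boundedly to a measurable function $v$.

Moreover, $\int\psi f_m$ converges for every $\psi\in L^1[0,1]$, since it does so for step functions and $\|f_m\|\le1$. Hence $H(t)=\lim_m\int_0^tu_m$ defines a Lipschitz function into $Y_0$.

For $m\ge j$, the first expression gives $\lambda_ju_m=\lambda_ju_j$. Thus $\lambda_jH$ has the Lipschitz derivative $\lambda_ju_j$, and

$$(\lambda_jH)'=\varphi\,(\lambda_jg)'+\lambda_jv\quad\text{almost everywhere.} \tag{5}$$

Choose $\varepsilon_j\in(0,1]$ so that both functions $t^2\pm\varepsilon_j\lambda_jH(t)$ are convex. Put $G(t)=H(t)+t^2e$, and

$$S=\{y:\ \varepsilon_j|\lambda_jy|\le by\ \text{ for all }j,\quad\operatorname{dist}(y,Y_0+\mathbf Re)\le by\}.$$

Then $S$ is a pointed closed convex cone, $e\in\operatorname{int}S$, and $G$ is $S$-convex.

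The dual cone contains $b$, each $b+\varepsilon_j\lambda_j$, and $b+\mu$ for every $\mu$ of norm at most $1$ annihilating $Y_0+\mathbf Re$. These functionals give differentiable scalarizations of $G$. So a subgradient $y$ at $p$ must satisfy

$$y-2pe\in Y_0,\qquad\lambda_jy=(\lambda_jH)'(p)\quad\text{for all }j.$$

Suppose that a subgradient $y(p)$ exists for almost every $p$. On $D$, put $q(p)=[y(p)-2pe-v(p)]/\varphi(p)\in Y_0$. By (5), $\lambda_jq=(\lambda_jg)'$ almost everywhere on $D$. Since the $\lambda_j$ norm the separable space $Y_0$, the function $q$ is measurable, with $\|q\|\le1$ almost everywhere.

For $I=[s,t]\subset[0,1]$, applying each $\lambda_j$ now gives

$$\Big\|g(t)-g(s)-\int_{I\cap D}q\Big\|\le|I\setminus D|.$$

So $g$ is differentiable at every density point of $D$ which is a Lebesgue point of $q1_D$. This contradicts the choice of $g$. ∎

**Remark** The cone in Theorem 5 is constructed together with the function, and need not be normal. It is not settled here whether, in every space without the RNP, the convex function can be chosen to have no subgradient at any point.
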